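\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.2cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\NC}{\mathsf{N}}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gr}{graph}
\DeclareMathOperator{\Int}{int}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}
\DeclarePairedDelimiter{\nm}{\lVert}{\rVert}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{SH}{Standing Hypothesis}
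\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{Inertial forward-backward penalty algorithm with Tikhonov regularization:
strong convergence without interior points and sharp parameter conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the inertial forward-backward algorithm with exterior penalization and Tikhonov regularization that Qu, Staudigl and Peypouquet proposed for constrained monotone inclusions in Hilbert spaces. We show that their strong convergence theorem holds without its interiority assumption, which answers a question they left open. We also prove strong convergence to the least norm solution under a penalty condition at that single point, with no slow decay of the Tikhonov parameter. For general monotone data, our region of step sizes and inertial parameters is optimal up to its boundary. For convex penalties, we obtain conditions that are both necessary and sufficient. When all operators except the Lipschitz one are subdifferentials, every constant inertial parameter below one is admissible, and so is Nesterov's momentum.
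\end{abstract}

\section{Introduction}

On a real Hilbert space $\cH$ we consider the constrained inclusion
\begin{equation}\label{eq:P}\tag{P}
0\in\Phi x:=\A x+\D x+\NC_{\cC}(x),
\end{equation}
in which the set $\cC$ is accessible only through penalty operators. We work in the setting of Qu, Staudigl and Peypouquet \cite{QSP}.

\begin{SH}\leavevmode
\begin{enumerate}
\item[(SH1)] $\A:\cH\to2^{\cH}$ is maximally monotone.
\item[(SH2)] $\D:\cH\to\cH$ is monotone, with Lipschitz constant $L$.
\item[(SH3)] $\cC=\zer\B_1\cap\zer\B_2$, where $\B_1:\cH\to\cH$ is $\mu$-cocoercive and $\B_2:\cH\to2^{\cH}$ is monotone. We allow $\mu=\infty$ if $\B_1=0$.
\item[(SH4)] $\Phi$ is maximally monotone and has a zero. Its zero of least norm is denoted by $u^*$.
\end{enumerate}
\end{SH}

We speak of a \emph{convex penalty} if $\B_1=\nabla\Psi_1$ and $\B_2=\partial\Psi_2$ for closed convex functions with $\min\Psi_1=\min\Psi_2=0$. In that case we put $\Psi:=\Psi_1+\Psi_2$, so that $\cC=\Psi^{-1}(0)$.

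\subsection{Motivating examples}

\begin{example}[Games with control and state constraints]\label{ex:game}
Let $\cH=L^2(0,1)^N$, let $\D$ be the pseudogradient of a monotone $N$-player game, and let $\A$ be the normal cone of $\{x:0\le x_i\le1\text{ a.e.}\}$. A shared convex constraint $Tx\in\mathcal K$, with $T$ bounded and linear, is penalized by $\Psi_1(x)=\frac12\dist(Tx,\mathcal K)^2$. Here $\dom\A$ has empty interior. The operator $\A$ is a subdifferential, while $\D$ in general is not.
\end{example}

\begin{example}[Bilevel problems in imaging]\label{ex:TV}
Minimizing the total variation over the least squares solutions of $Tx=b$ in $L^2((0,1)^2)$ leads to $\A=\partial\,\mathrm{TV}$ and $\Psi_1(x)=\frac12\nm{Tx-b}^2-\text{const}$. Again $\Int\dom\A=\emptyset$.
\end{example}

\subsection{Related work and contribution}

Penalty methods for \eqref{eq:P} are usually analyzed under the summability condition of Attouch and Czarnecki \cite{AC}, or under its operator versions \cite{BC14,ACC}. For merely monotone data, the typical conclusion is weak convergence of averages. This is also the mode of convergence to a solution in the recent fast method \cite{BCCH}, which allows a more general lower level. Iterative Tikhonov regularization \cite{Bak} gives convergence in norm. Without a penalty, Cominetti, Peypouquet and Sorin \cite{CPS} showed that a vanishing, nonintegrable parameter of bounded variation suffices for monotone flows. Shehu \cite{Shehu} treats Nesterov's momentum for a single composite convex objective. Penalization and regularization are combined in \cite{Cabot} for convex minimization, and in \cite{PQS} for first-order flows.

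The closest result is \cite[Theorem 3.4]{QSP}. It concerns the scheme \eqref{eq:IFBT} below, with inertia $\alpha_n$, step size $\lambda_n$, penalty weight $\beta_n$ and Tikhonov parameter $\eps_n$. It gives $x_n\to u^*$ under the following hypotheses: $u^*\in\Int\dom\A$; an Attouch--Czarnecki condition along the whole Tikhonov path; monotone inertia $\alpha_n\le\alpha<\frac13$; and
\begin{equation}\label{eq:old}
\sup_n\frac{\lambda_n\beta_n}{\mu}<\frac{1-3\alpha}{2(1+\alpha^2)},\qquad
\lambda_n\le c\,\eps_n,\qquad \sum_n\lambda_n^2<\infty,\qquad
\sum_n\frac{(\eps_n-\eps_{n+1})^2}{\lambda_{n+1}\eps_{n+1}^3}<\infty,
\end{equation}
where $c$ depends on $\alpha$ and $L$. The penalty has to be convex unless $\B_1=0$ or $\B_2=0$. The interiority hypothesis excludes both examples above, and its removal is left open in \cite[Remarks 3.2 and 3.3]{QSP}. For the same algorithm we prove the following.

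\begin{enumerate}
\item That theorem remains true when the interiority hypothesis is deleted (Corollary \ref{cor:QSP}).
\item If $\B_2$ is a subdifferential or is cocoercive, it suffices to control the penalty at $u^*$, for one multiplier (Theorem \ref{th:main}). The slow decay condition, which is the last one in \eqref{eq:old}, is then replaced by $\sum\lambda_n\eps_n=\infty$. The two middle conditions are replaced by one that holds as soon as $\sum\lambda_n^2<\infty$ \emph{or} $\lambda_n=o(\eps_n)$.
\item The first bound in \eqref{eq:old} is raised to $2(1-3\alpha)/(1-\alpha)^2$, which is at least four times larger. It cannot be raised further (Proposition \ref{prop:sharp}).
\item For convex penalties, the penalty condition is also necessary (Theorem \ref{th:iff1}). For the class of penalties with H\"olderian growth of a given order $\rho\ge2$, we determine all convergent parameter sequences in the above region (Theorem \ref{th:iff2}).
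\item If $\A$ is a subdifferential and the penalty is convex, the barrier $\frac13$ disappears, although $\D$ is only monotone and Lipschitz. The step $\lambda_n=\mu/\beta_n$ works with every constant inertia $\alpha<1$, and with Nesterov's momentum (Corollary \ref{cor:Nesterov}). Thus step size and inertia can be decoupled, as was tried numerically in \cite[Section 4.3]{QSP}.
\end{enumerate}

Several ingredients are borrowed. A Fitzpatrick gap of order $o(\eps_n)$ at $u^*$ appears in \cite[Proposition 4]{PQS}. There it gives convergence of the exact solutions of the penalized and regularized inclusions, for a coercive and cocoercive penalty operator and $\eps_n\beta_n\to\infty$. Our condition is a localized and averaged form of it. The bound in item 3 is the one known for the inertial forward-backward method without penalty \cite{LP}. The auxiliary sequences $t_n$ and $v_n$ below are standard for inertial methods \cite{BT,ACa}. The step that frees us from tracking the Tikhonov path is a Lyapunov function built on two \emph{fixed} points of that path.

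Section \ref{sec:analysis} derives the energy estimates, Section \ref{sec:strong} proves strong convergence, and Section \ref{sec:nec} contains the converse results.

\section{Asymptotic analysis}\label{sec:analysis}

\subsection{Preliminaries}

We use standard convex analysis as in \cite{BauCom}. The support function of $\cC$ is $\sigma_\cC$, so $\sigma_\cC(p)=\ip{p,u}$ when $p\in\NC_\cC(u)$. The Br\'ezis--Haraux function of a monotone operator $M$ is
\[
G_M(u,q):=\sup_{(y,b)\in\gr M}\ip{q-b,y-u}=\varphi_M(u,q)-\ip{u,q},
\]
where $\varphi_M$ is the Fitzpatrick function. If $0\in Mu$, then $G_{\beta M}(u,q)$ is nonnegative, convex in $q$, zero at $q=0$, and nonincreasing in $\beta>0$.

The first lemma lets us use cocoercivity and the Br\'ezis--Haraux function at the same time.

\begin{lemma}\label{lem:coco}
Let $T:\cH\to\cH$ be $m$-cocoercive. For all $y,u,q\in\cH$ and $s\in(0,1)$,
\[
\ip{Ty-q,y-u}\ge(1-s)m\nm{Ty-q}^2-s^{-1}G_T(u,q).
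\]
\end{lemma}

\begin{proof}
After translations we may assume that $u=q=0$ and $g:=G_T(0,0)<\infty$. Put $b=Ty$. For $\eta>0$, Minty's theorem gives $z$ with $Tz+\eta z=sb$. Then $-g\le\ip{Tz,z}\le s\ip{b,z}$. Since $Ty-Tz=(1-s)b+\eta z$, cocoercivity yields
\begin{align*}
m(1-s)^2\nm b^2-2m(1-s)\frac{\eta g}{s}&\le m\nm{Ty-Tz}^2\le(1-s)\ip{b,y-z}+\eta\ip{z,y-z}\\
&\le(1-s)\Big(\ip{b,y}+\frac gs\Big)+\frac\eta4\nm y^2 .
\end{align*}
Let $\eta\to0$ and divide by $1-s$.
\end{proof}

\subsection{The splitting method}

The algorithm of \cite{QSP} is
\begin{equation}\label{eq:IFBT}\tag{IFBT}
\left\{\begin{aligned}
y_n&=x_n+\alpha_n(x_n-x_{n-1}),\\
x_{n+1}&=J_{\lambda_n(\A+\beta_n\B_2)}\big(y_n-\lambda_n(\D y_n+\beta_n\B_1y_n+\eps_ny_n)\big).
\end{aligned}\right.
\end{equation}
A \emph{trajectory} is a sequence that satisfies \eqref{eq:IFBT} from some index $n_0$ on, with arbitrary $x_{n_0-1}$ and $x_{n_0}$.

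\begin{assumption}\label{ass:1}
The sequences $\lambda_n,\beta_n,\eps_n$ are positive, $\eps_n$ is nonincreasing with limit $0$, and $\beta_n$ is nondecreasing with limit $\infty$. Moreover, $\alpha_n=(t_n-1)/t_{n+1}\in[0,1]$, where $t_n\ge1$ and $\sup_n\lambda_nt_{n+1}^2<\infty$.
\end{assumption}

Every sequence $(\alpha_n)\subset[0,1]$ with limit $\alpha<1$ has such a representation, namely
\begin{equation}\label{eq:t}
t_n=1+\sum_{i\ge n}\alpha_n\cdots\alpha_i\longrightarrow\frac1{1-\alpha}.
\end{equation}

\begin{assumption}\label{ass:2}
One of the following two regimes is in force.
\begin{itemize}
\item[(M)] \emph{Monotone regime.} $\alpha_n\to\alpha<\frac13$, the $t_n$ are given by \eqref{eq:t}, and
\[
\gamma:=\limsup_n\frac{\lambda_n\beta_n}\mu<\frac{2(1-3\alpha)}{(1-\alpha)^2}.
\]
In this regime we set $\theta:=1$ and $\iota:=0$.
\item[(V)] \emph{Variational regime.} $\A=\partial f$ for a proper closed convex $f$, and the penalty is convex. There is $\theta\in(0,\frac13]$ such that, with $m_n:=\lambda_n\beta_nt_{n+1}^2$ and for all large $n$,
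\[
\lambda_n\beta_n\le\mu,\qquad m_n\le\Big(1+\frac{1-3\theta}{t_{n+1}}\Big)m_{n-1}.
\]
In this regime we set $\iota:=1$.
\end{itemize}
\end{assumption}

We write
\[
h_n:=t_{n+1}\lambda_n,\qquad\tau_n:=h_n\eps_n,\qquad\chi_n:=t_{n+1}h_n^2 .
\]
For bounded $(t_n)$, these are comparable to $\lambda_n$, $\lambda_n\eps_n$ and $\lambda_n^2$. Assumption \ref{ass:1} gives $t_{n+1}\tau_n\to0$ and $\chi_n=O(h_n)$.

Suppose that $\sum\tau_n=\infty$. Let $n^+$ be the least integer such that the window $I_n:=\{n,\dots,n^+-1\}$ satisfies $\sum_{k\in I_n}\tau_k\ge1$. For a nonnegative sequence $(\zeta_n)$ put
\[
[\zeta]:=\limsup_{n\to\infty}\sum_{k\in I_n}\zeta_k ,
\]
and call $(\zeta_n)$ \emph{negligible} if $[\zeta]=0$. We have $[\tau]=1$. Summable sequences, sequences of order $o(\tau_n)$, and sums of such sequences are negligible. Negligible sequences tend to zero.

\begin{lemma}\label{lem:rec}
Let $\sum\tau_n=\infty$, and let $e_n,\eta_n,\zeta_n\ge0$ satisfy $e_{n+1}\le(1-\tau_n/2+\eta_n)e_n+\zeta_n$ for large $n$. If $(\eta_n)$ is negligible, then $\limsup_ne_n\le4[\zeta]$.
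\end{lemma}

\begin{proof}
Start from a large $n_1$ and put $n_{j+1}=n_j^+$. Let $X_j$ and $Z_j$ be the sums of $\eta_k$ and $\zeta_k$ over $I_{n_j}$. From $1+x\le\exp x$ we get
\[
e_{n_{j+1}}\le\exp(X_j)\big(\exp(-\tfrac12)\,e_{n_j}+Z_j\big),\qquad e_k\le\exp(X_j)(e_{n_j}+Z_j)\quad(k\in I_{n_j}).
\]
Since $X_j\to0$, the first inequality gives $\limsup_je_{n_j}\le[\zeta]/(1-\exp(-\frac12))\le3[\zeta]$. The second one then gives the claim.
\end{proof}

\subsection{The penalty gap}

For $u\in\cC$ and $q\in\cH$ define
\[
\Delta_\beta(u,q):=\begin{cases}
\inf_{q_1+q_2=q}\big\{G_{\beta\B_1}(u,q_1)+G_{\beta\B_2}(u,q_2)\big\}&\text{in regime (M)},\\[2pt]
(\theta\beta\Psi)^*(q)-\ip{q,u}&\text{in regime (V)}.
\end{cases}
\]
This quantity is nonnegative, convex in $q$, zero at $q=0$, and nonincreasing in $\beta$. Our hypotheses involve its Moreau envelope
\[
\Gamma_n(u,p):=\inf_{q\in\cH}\Big\{\Delta_{\beta_n}(u,q)+\frac{\nm{p-q}^2}{\eps_n}\Big\}\le\Delta_{\beta_n}(u,p).
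\]
In regime (M), for $p\in\NC_\cC(u)$ and $i=1,2$, we have
\begin{equation}\label{eq:Fitz}
\Gamma_n(u,p)\le G_{\beta_n\B_i}(u,p)=\beta_n\big[\varphi_{\B_i}(u,p/\beta_n)-\sigma_\cC(p/\beta_n)\big].
\end{equation}
For a convex penalty we also use the \emph{local gap}
\[
g_n(u,p):=\max_{\nm{x-u}\le1}\big\{\ip{p,x-u}-\beta_n\Psi(x)\big\}\ge0 .
\]

\begin{lemma}\label{lem:gap}
Let the penalty be convex and $p\in\NC_\cC(u)$.
\begin{itemize}
\item[(i)] $\Gamma_n(u,p)\le(\theta\beta_n\Psi)^*(p)-\sigma_\cC(p)$.
\item[(ii)] If $g_n(u,p/\theta)=o(\eps_n)$, then $\Gamma_n(u,p)=o(\eps_n)$.
\item[(iii)] Let $c>0$ and $\rho>1$. If $\Psi\ge c\dist(\cdot,\cC)^\rho$ on the closed unit ball around $u$, then $g_n(u,p)=O(\beta_n^{-1/(\rho-1)})$. If this inequality holds on $\cH$, then also $\Gamma_n(u,p)=O(\beta_n^{-1/(\rho-1)})$.
\end{itemize}
\end{lemma}

\begin{proof}
For $b\in\partial\Psi_i(y)$ we have $\ip{b,y-u}\ge\Psi_i(y)$, so $G_{\beta\B_i}(u,q)\le(\beta\Psi_i)^*(q)-\ip{q,u}$. Since $\Psi_1$ is continuous, $(\beta\Psi)^*$ is the infimal convolution of $(\beta\Psi_1)^*$ and $(\beta\Psi_2)^*$. Hence $\Delta_\beta(u,q)\le(\theta\beta\Psi)^*(q)-\ip{q,u}$ in both regimes, which gives (i).

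By Fenchel duality, the same bound gives
\[
\Gamma_n(u,p)\le\sup_x\Big\{\psi(x)-\frac{\eps_n}4\nm{x-u}^2\Big\},\qquad\psi(x):=\ip{p,x-u}-\theta\beta_n\Psi(x).
\]
The function $\psi$ is concave, vanishes at $u$, and is at most $g:=\theta g_n(u,p/\theta)$ on the unit ball around $u$. So $\psi(x)\le g(1+\nm{x-u})$ on $\cH$, and $\Gamma_n(u,p)\le g+g^2/\eps_n$. This proves (ii).

For (iii), use $\ip{p,x-u}\le\nm p\dist(x,\cC)$ and maximize over the value of $\dist(x,\cC)$.
\end{proof}

We call $p$ \emph{attainable at $u$} if $\inf_{\beta>0,\,q\in\cH}\{\Delta_\beta(u,q)+\nm{p-q}^2\}=0$. This property involves no rate, and it is usually automatic.

\begin{lemma}\label{lem:att}
Suppose that $\B_2$ is the subdifferential of a proper closed convex function, or a cocoercive map on $\cH$. Then every $p\in\NC_\cC(u)$ is attainable at $u$.
\end{lemma}

\begin{proof}
The function $\omega:=\inf_\beta\Delta_\beta(u,\cdot)$ is nonnegative, convex and positively homogeneous, and $\omega(0)=0$. Its conjugate is therefore the indicator of $X:=\{x:\ip{q,x}\le\omega(q)\ \forall q\}$. Fenchel duality gives
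\[
\inf_q\{\omega(q)+\nm{p-q}^2\}=\max_{x\in X}\{\ip{p,x}-\nm x^2/4\}.
\]
It suffices to show that $u+X\subset\cC$, since then $\ip{p,x}\le0$ on $X$. Let $x\in X$.

In regime (V) we have $\ip{q,u+x}\le\Psi^*(q)$ for all $q$, so $\Psi(u+x)=0$.

In regime (M), fix $i$ and $(z,b)\in\gr\B_i$. For $(y,c)\in\gr\B_i$ and $\beta>1$,
\[
\ip{b-\beta c,y-u}=\ip{b,z-u}+\big[\ip{b,y-z}-\beta\ip{c,y-u}\big].
\]
If $\B_i=\partial\psi$, then $u$ minimizes $\psi$, and $\ip{b,y-z}\le\psi(y)-\psi(u)\le\ip{c,y-u}$. So the bracket is nonpositive. If $\B_i$ is $m$-cocoercive, then $\ip{b,y-z}\le\ip{c,y-z}$, and the bracket is at most
\[
\ip{c,u-z}-(\beta-1)m\nm c^2\le\frac{\nm{u-z}^2}{4m(\beta-1)}.
\]
In both cases $\ip{b,x}\le\omega(b)\le\inf_\beta G_{\beta\B_i}(u,b)\le\ip{b,z-u}$. Thus $\ip{b,z-(u+x)}\ge0$ on $\gr\B_i$, and maximal monotonicity gives $0\in\B_i(u+x)$.
\end{proof}

\subsection{Energy estimates for the iterates}

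Fix a trajectory and put
\[
d_n:=x_n-x_{n-1},\qquad r_n:=y_n-x_{n+1}=\alpha_nd_n-d_{n+1},\qquad v_n:=x_n+(t_n-1)d_n .
\]
Then $y_n$ lies on the segment $[x_n,v_n]$, and
\begin{gather}
v_{n+1}=x_n+t_{n+1}d_{n+1}=v_n-t_{n+1}r_n,\label{eq:v}\\
r_n=\lambda_n\big(a_{n+1}+\beta_n\xi_{n+1}+\beta_n\B_1y_n+\D y_n+\eps_ny_n\big)\label{eq:r}
\end{gather}
for some $a_{n+1}\in\A x_{n+1}$ and $\xi_{n+1}\in\B_2x_{n+1}$. Below, $K$ is a constant that may change from line to line. The constants $K$ and $\nu$, and the meaning of ``large $n$'', do not depend on the test vectors $u,a,p,q$.

\begin{lemma}\label{lem:step}
Let Assumptions \ref{ass:1} and \ref{ass:2} hold. There is $\nu>0$ with the following property. For $u\in\cC$ and $a\in\A u$ there are numbers $R_n\ge\nu t_n^2\nm{d_n}^2$ such that the energy $E_n:=\nm{v_n-u}^2+R_n$ satisfies
\begin{equation}\label{eq:step}
E_{n+1}\le E_n-\frac{\nu R_n}{t_{n+1}}-2h_n\ip{F_n,y_n-u}+Kh_n\Delta_{\beta_n}(u,q)+K\chi_n\big(\nm{F_n}^2+\iota\nm q^2\big)
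\end{equation}
for large $n$ and all $q\in\cH$, where $F_n:=\D y_n+\eps_ny_n+a+q$. In regime (M), $R_n$ is a fixed multiple of $\nm{d_n}^2$. In regime (V), $R_n\ge m_{n-1}\Psi(x_n)$.
\end{lemma}

\begin{proof}
We abbreviate $t=t_{n+1}$.

\medskip\noindent\textbf{Regime (M).}
The bound on $\gamma$ says that $\alpha(1+\alpha)/(1-\alpha)^2<1-\gamma/2$. Choose $\kappa$ strictly between these two numbers. Then choose $s\in(0,1)$ such that, for large $n$,
\begin{equation}\label{eq:s}
\frac{\lambda_n\beta_n}{2\mu(1-s)}+2s\le1-\kappa .
\end{equation}
From \eqref{eq:v} and $-2\ip{r_n,d_{n+1}}=\nm{r_n}^2+\nm{d_{n+1}}^2-\alpha_n^2\nm{d_n}^2$ we obtain
\[
\nm{v_{n+1}-u}^2-\nm{v_n-u}^2=t\Big[-2\ip{r_n,x_{n+1}-u}-\nm{r_n}^2+(t-1)\big(\nm{d_{n+1}}^2-\alpha_n^2\nm{d_n}^2\big)\Big].
\]
Since $\nm{r_n}^2\ge(1-\alpha_n)(\nm{d_{n+1}}^2-\alpha_n\nm{d_n}^2)$, we have
\[
t\Big[-\kappa\nm{r_n}^2+(t-1)\big(\nm{d_{n+1}}^2-\alpha_n^2\nm{d_n}^2\big)\Big]\le-P_n\nm{d_{n+1}}^2+Q_n\nm{d_n}^2,
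\]
where $P_n=t[\kappa(1-\alpha_n)-(t-1)]$ and $Q_n=t\alpha_n[\kappa(1-\alpha_n)-\alpha_n(t-1)]$. By \eqref{eq:t} these sequences have limits $P$ and $Q\ge0$, and
\[
(1-\alpha)(P-Q)=\kappa(1-\alpha)^2-\alpha(1+\alpha)>0 .
\]
Put $R_n:=\frac12(P+Q)\nm{d_n}^2$. For small $\nu>0$ and large $n$, we get $R_n\ge\nu t_n^2\nm{d_n}^2$ and
\begin{equation}\label{eq:kin}
E_{n+1}\le E_n-\frac{\nu R_n}t-t\Big[2\ip{r_n,x_{n+1}-u}+(1-\kappa)\nm{r_n}^2\Big].
\end{equation}

Now let $q=q_1+q_2$ with $G_i:=G_{\beta_n\B_i}(u,q_i)<\infty$, and put $b:=\beta_n\B_1y_n-q_1$. By \eqref{eq:r},
\[
r_n/\lambda_n=(a_{n+1}-a)+(\beta_n\xi_{n+1}-q_2)+b+F_n .
\]
We pair each of the four terms with $x_{n+1}-u=(y_n-u)-r_n$. The first pairing is nonnegative, and the second is at least $-G_2$. For the third, Lemma \ref{lem:coco} gives
\[
\ip{b,x_{n+1}-u}\ge\frac{(1-s)\mu}{\beta_n}\nm b^2-\frac{G_1}s-\ip{b,r_n}\ge-\frac{\beta_n\nm{r_n}^2}{4\mu(1-s)}-\frac{G_1}s .
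\]
(If $\B_1=0$, then $G_1<\infty$ forces $b=0$, so the outer inequality also holds with $\mu=\infty$.) For the fourth, we use $2\lambda_n\ip{F_n,r_n}\le2s\nm{r_n}^2+\lambda_n^2\nm{F_n}^2/(2s)$. Together with \eqref{eq:s}, these bounds give
\[
2\ip{r_n,x_{n+1}-u}+(1-\kappa)\nm{r_n}^2\ge2\lambda_n\ip{F_n,y_n-u}-\frac{2\lambda_n}s(G_1+G_2)-\frac{\lambda_n^2}{2s}\nm{F_n}^2 .
\]
Insert this in \eqref{eq:kin} and take the infimum over $q_1+q_2=q$.

\medskip\noindent\textbf{Regime (V).}
The function $\phi_n:=f-f(u)-\ip{a,\cdot-u}+\beta_n\Psi$ is convex, nonnegative, and zero at $u$. Put
\[
R_n:=\theta\Big(t_n^2-\frac{t_n}2\Big)\nm{d_n}^2+2(1+\theta)\lambda_{n-1}t_n^2\,\phi_{n-1}(x_n).
\]
By \eqref{eq:r}, convexity, the descent lemma for $\Psi_1$ and $\lambda_n\beta_n\le\mu$, every $z\in\cH$ satisfies
\[
2\lambda_n\phi_n(x_{n+1})+\nm{x_{n+1}-z}^2\le2\lambda_n\phi_n(z)+\nm{y_n-z}^2-2\lambda_n\ip{F_n-q,x_{n+1}-z}.
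\]
We use this with $z=(1-\frac1t)x_n+\frac1tu$ and weight $t^2$, and with $z=x_n$ and weight $\theta t^2$. For the first choice, $t(x_{n+1}-z)=v_{n+1}-u$ and $t(y_n-z)=v_n-u$. The sum of the two inequalities gives
\begin{multline}\label{eq:sum}
2(1+\theta)\lambda_nt^2\phi_n(x_{n+1})+\nm{v_{n+1}-u}^2+\theta t^2\nm{d_{n+1}}^2\\
\le2\lambda_n\big[(1+\theta)t^2-t\big]\phi_n(x_n)+\nm{v_n-u}^2+\theta(t_n-1)^2\nm{d_n}^2-2h_n\ip{F_n,y_n-u}+W,
\end{multline}
where
\[
W=2h_n\ip{q,x_n-u}+2h_n\alpha_n\ip{F_n,d_n}-2(1+\theta)h_nt\ip{F_n-q,d_{n+1}}.
\]
The definition of $\Delta_\beta$ and Young's inequality give
\[
W\le2\theta h_n\phi_n(x_n)+2h_n\Delta_{\beta_n}(u,q)+\frac\theta4\nm{d_n}^2+\frac{\theta t}2\nm{d_{n+1}}^2+K\chi_n\big(\nm{F_n}^2+\nm q^2\big).
\]
Moving the term in $d_{n+1}$ to the left turns the left side of \eqref{eq:sum} into $E_{n+1}$.

It remains to compare the terms in $d_n$ and $\phi_n(x_n)$ with $R_n$. Since $1\le t_n\le2t$,
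\[
(t_n-1)^2+\frac14\le t_n^2-\frac34t_n\le\Big(1-\frac1{8t}\Big)\Big(t_n^2-\frac{t_n}2\Big).
\]
Since $\frac{1-\theta}{1+\theta}\ge1-2\theta$ and $\phi_n\le(\beta_n/\beta_{n-1})\phi_{n-1}$,
\[
2\lambda_n\big[(1+\theta)t^2-(1-\theta)t\big]\phi_n(x_n)\le\Big(1-\frac{1-2\theta}t\Big)\frac{m_n}{m_{n-1}}\cdot2(1+\theta)\lambda_{n-1}t_n^2\phi_{n-1}(x_n).
\]
By (V), the factor before the dot is at most $1-\theta/t$. So the lemma holds with $\nu=\theta/4$.
\end{proof}

\begin{proposition}\label{prop:energy}
Let Assumptions \ref{ass:1} and \ref{ass:2} hold. Let $u\in\cC$, $a\in\A u$, $p\in\cH$ and $w:=a+\D u+p$. For large $n$, the energy of Lemma \ref{lem:step} satisfies
\begin{equation}\label{eq:coer}
\nm{x_n-u}^2+\nm{y_n-u}^2+t_n^2\nm{d_n}^2\le KE_n
\end{equation}
and
\begin{equation}\label{eq:energy}
\begin{split}
E_{n+1}\le{}&\Big(1-\frac{\tau_n}2+K\chi_n\Big)E_n+2h_n\ip{w+\eps_nu,u-y_n}\\
&+Kh_n\Gamma_n(u,p)+K\chi_n\big(\nm{w+\eps_nu}^2+\iota\nm p^2\big).
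\end{split}
\end{equation}
\end{proposition}

\begin{proof}
The points $x_n$ and $y_n$ are within distance $t_n\nm{d_n}$ of $v_n$. This gives \eqref{eq:coer}, and also $E_n\le2\nm{y_n-u}^2+KR_n$. As $t_{n+1}\tau_n\to0$, for large $n$ we obtain
\begin{equation}\label{eq:contr}
\frac{\tau_n}2E_n\le\tau_n\nm{y_n-u}^2+\frac{\nu R_n}{t_{n+1}} .
\end{equation}
Write $F_n=(\D y_n-\D u)+\eps_n(y_n-u)+(w+\eps_nu)-(p-q)$. By (SH2) and Young's inequality,
\begin{align*}
-2\ip{F_n,y_n-u}&\le-\eps_n\nm{y_n-u}^2+2\ip{w+\eps_nu,u-y_n}+\nm{p-q}^2/\eps_n,\\
\nm{F_n}^2+\iota\nm q^2&\le K\big(E_n+\nm{w+\eps_nu}^2+\nm{p-q}^2+\iota\nm p^2\big).
\end{align*}
Insert these bounds and \eqref{eq:contr} in \eqref{eq:step}. Then use $\chi_n\le Kh_n/\eps_n$ on the term $\chi_n\nm{p-q}^2$, and take the infimum over $q$.
\end{proof}

\begin{remark}
In regime (M), inequality \eqref{eq:energy} contains neither $\nm a$ nor $\nm p$. In \cite{QSP}, interiority serves to bound these two norms along the Tikhonov path.
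\end{remark}

\section{Central path and strong convergence}\label{sec:strong}

\subsection{Convergence to the least norm solution}

For $\delta>0$ let $u^\delta$ be the unique point with $-\delta u^\delta\in\Phi u^\delta$, and put $u^0:=u^*$. We use the following classical properties of this central path (see \cite[Lemma 3.2]{QSP}):
\begin{equation}\label{eq:path}
\nm{u^\delta}\le\nm{u^*},\qquad\lim_{\delta\to0}\nm{u^\delta-u^*}=0,\qquad\nm{u^\delta-u^\eps}\le\nm{u^*}\frac{\delta-\eps}\eps\quad(\delta\ge\eps>0).
\end{equation}
For $\delta\ge0$, the set of multipliers
\[
\mathcal P(\delta):=\{p\in\NC_\cC(u^\delta):-\delta u^\delta-\D u^\delta-p\in\A u^\delta\}
\]
is nonempty by definition of $u^\delta$. We do not assume that these sets stay bounded as $\delta\to0$.

\begin{theorem}\label{th:main}
Let Assumptions \ref{ass:1} and \ref{ass:2} hold, let $\sum\tau_n=\infty$, and let $(\chi_n)$ be negligible. Assume one of the following.
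\begin{itemize}
\item[(a)] The sequence $(h_n\Gamma_n(u^*,p^*))$ is negligible for some $p^*\in\mathcal P(0)$. In addition, there are arbitrarily small $\delta>0$ for which some $p^\delta\in\mathcal P(\delta)$ is attainable at $u^\delta$. The additional requirement always holds if $\B_2$ is a subdifferential or is cocoercive.
\item[(b)] Regime (M) holds, and the sequences $(h_n\Gamma_n(u^{\eps_n},p_n))$ and $(\nm{u^{\eps_{n+1}}-u^{\eps_n}})$ are negligible for some $p_n\in\mathcal P(\eps_n)$.
\end{itemize}
Then, along every trajectory of \eqref{eq:IFBT}, $x_n$ and $y_n$ converge strongly to $u^*$. In regime (V) we also have $\nm{x_n-x_{n-1}}=o(1/t_n)$ and $\Psi(x_n)=o(1/m_{n-1})$.
\end{theorem}

\begin{proof}
(a) The last sentence of (a) is Lemma \ref{lem:att}. Let $E_n$ be the energy for $u=u^*$ and $a=-\D u^*-p^*$. With $p=p^*$ we have $w=0$, and \eqref{eq:energy} becomes
\begin{equation}\label{eq:first}
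E_{n+1}\le\Big(1-\frac{\tau_n}2+K\chi_n\Big)E_n+2\tau_n\ip{u^*,u^*-y_n}+\zeta_n
\end{equation}
with $(\zeta_n)$ negligible. By \eqref{eq:coer}, $2\ip{u^*,u^*-y_n}\le\frac14E_n+K\nm{u^*}^2$. The proof of Lemma \ref{lem:rec}, with $\tau_n/4$ in place of $\tau_n/2$, shows that $(E_n)$ is bounded. Hence $M:=\nm{u^*}+\sup_n\nm{y_n}$ is finite.

The inner product in \eqref{eq:first} has no sign. We cancel it by means of a second energy. Fix $\delta>0$ and an attainable $p^\delta\in\mathcal P(\delta)$. Since $\beta_n\to\infty$, there is $q$ with $\nm{q-p^\delta}\le\delta^2$ and
\[
\Gamma_n(u^\delta,q)\le\Delta_{\beta_n}(u^\delta,q)\le\delta^2\qquad\text{for large }n .
\]
Let $E_n'$ be the energy for $u=u^\delta$ and $a=-\delta u^\delta-\D u^\delta-p^\delta$. Apply \eqref{eq:energy} with $p=q$, so that $w=-\delta u^\delta+q-p^\delta$, and multiply by $\eps_n/\delta$. Since $\eps_{n+1}\le\eps_n$, we get
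\begin{equation}\label{eq:second}
\frac{\eps_{n+1}}\delta E'_{n+1}\le\Big(1-\frac{\tau_n}2+K\chi_n\Big)\frac{\eps_n}\delta E_n'-2\tau_n\ip{u^\delta,u^\delta-y_n}+(2M+K)\delta\tau_n+\zeta_n' .
\end{equation}
Here $\zeta_n'=2M^2\eps_n\tau_n/\delta+O(\chi_n)$, which is negligible because $\delta$ is fixed.

Now add \eqref{eq:first} and \eqref{eq:second}, and note that
\[
\ip{u^*,u^*-y_n}-\ip{u^\delta,u^\delta-y_n}=\ip{u^*-u^\delta,u^*+u^\delta-y_n}\le2M\nm{u^*-u^\delta}.
\]
Lemma \ref{lem:rec}, applied to $E_n+\frac{\eps_n}\delta E_n'$, yields
\[
\limsup_nE_n\le4\big(4M\nm{u^*-u^\delta}+(2M+K)\delta\big).
\]
Neither $M$ nor $K$ depends on $\delta$. Letting $\delta\to0$ gives $E_n\to0$. All assertions follow from \eqref{eq:coer} and the last sentence of Lemma \ref{lem:step}.

\medskip
(b) Put $u_n:=u^{\eps_n}$, $\ell_n:=\nm{u_{n+1}-u_n}$ and $e_n:=\nm{v_n-u_n}^2+R_n$. Recall that $R_n$ does not depend on the test point in regime (M). At step $n$ we apply \eqref{eq:energy} with $u=u_n$, $p=p_n$ and $w=-\eps_nu_n$. Since $\iota=0$, this gives
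\[
\nm{v_{n+1}-u_n}^2+R_{n+1}\le\Big(1-\frac{\tau_n}2+K\chi_n\Big)e_n+Kh_n\Gamma_n(u_n,p_n).
\]
Moreover, $\nm{v_{n+1}-u_{n+1}}^2\le(1+\ell_n)\nm{v_{n+1}-u_n}^2+\ell_n+\ell_n^2$. As $\ell_n$ and $\chi_n$ tend to zero, for large $n$ we obtain
\[
e_{n+1}\le\Big(1-\frac{\tau_n}2+K\chi_n+2\ell_n\Big)e_n+2Kh_n\Gamma_n(u_n,p_n)+2\ell_n .
\]
Lemma \ref{lem:rec} gives $e_n\to0$. We conclude by \eqref{eq:coer} and \eqref{eq:path}.
\end{proof}

\begin{remark}
For $\B_2$ as in Lemma \ref{lem:att}, condition (a) places no geometric restriction on the penalty. Indeed, $\omega_n:=\inf_q\{\Delta_{\beta_n}(u^*,q)+\nm{p^*-q}^2\}$ tends to zero and does not depend on $(\eps_n)$. Since $\Gamma_n(u^*,p^*)\le\omega_n/\eps_n$ for large $n$, condition (a) holds whenever $\eps_n$ decreases so slowly that $\omega_n=o(\eps_n^2)$.
\end{remark}

\begin{remark}
For general $\B_2$, attainability cannot be omitted from (a). In $\R^2$ take $\A=\NC_{\R\times\{0\}}$, $\D=\B_1=0$ and $\B_2(x',x'')=(-x'',x'-1)$. Then $\cC=\{(1,0)\}$, $0\in\mathcal P(0)$ and $\Gamma_n(u^*,0)=0$. Yet $x_n\equiv0$ is a trajectory.
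\end{remark}

\subsection{Empty interiors and large inertia}

\begin{corollary}\label{cor:QSP}
Theorem 3.4 of \cite{QSP} holds without the hypothesis $u^*\in\Int\dom\A$. That is, Assumptions 1, 2 and 5 of \cite{QSP} imply that $x_n$ and $y_n$ converge strongly to $u^*$. The requirement $\lambda_n\le c\,\eps_n$ can be deleted as well.
\end{corollary}

\begin{proof}
The inertial parameters in \cite{QSP} are monotone, so they converge. The first and third conditions in \eqref{eq:old} then give our Assumption \ref{ass:1}, regime (M), and $\sum\chi_n<\infty$.

Put $\eta_n:=(\eps_n-\eps_{n+1})/\eps_{n+1}$. The last condition in \eqref{eq:old} says that $\sum\eta_n^2/\tau_{n+1}<\infty$. On the other hand, $\sum\eta_n\ge\sum\log(\eps_n/\eps_{n+1})=\infty$. The Cauchy--Schwarz inequality therefore gives $\sum\tau_n=\infty$. Applied on $I_n$, it also shows that $(\eta_n)$ is negligible. By \eqref{eq:path}, so is $(\nm{u^{\eps_{n+1}}-u^{\eps_n}})$.

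Assumption 5(ii) of \cite{QSP} requires, for multipliers $p_n\in\mathcal P(\eps_n)$, the summability of
\[
\lambda_n\beta_n\big[\varphi_{\B_i}(u^{\eps_n},p_n/\beta_n)-\sigma_\cC(p_n/\beta_n)\big]\quad\text{or of}\quad\lambda_n\beta_n\big[\Psi^*(p_n/\beta_n)-\sigma_\cC(p_n/\beta_n)\big].
\]
By \eqref{eq:Fitz} and Lemma \ref{lem:gap}(i), either one implies $\sum h_n\Gamma_n(u^{\eps_n},p_n)<\infty$. So Theorem \ref{th:main}(b) applies.
\end{proof}

The next result concerns data with the structure of Examples \ref{ex:game} and \ref{ex:TV}.

\begin{corollary}\label{cor:Nesterov}
Let $\A=\partial f$ and let the penalty be convex. Assume that $\Psi\ge c\dist(\cdot,\cC)^\rho$ on the closed unit ball around $u^*$, for some $c>0$ and $\rho>1$. Let $\mu<\infty$ and $\lambda_n=\mu/\beta_n$. Then $x_n\to u^*$ strongly in each of the following cases.
\begin{itemize}
\item[(i)] $\alpha_n\equiv\alpha\in[0,1)$, $\beta_n=n^b$ and $\eps_n=n^{-e}$, where $e>0$ and $e\max\{1,\rho-1\}<b\le1-e$.
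\item[(ii)] $\alpha_n=\frac{n-1}{n+a-1}$ with $a>3$, $\beta_n=n^2(\log(n+1))^{1/2}$ and $\eps_n=(\log(n+1))^{-1/4}$.
\end{itemize}
In case (ii) we also have $\Psi(x_n)=o(n^{-2})$ and $\nm{x_n-x_{n-1}}=o(n^{-1})$.
\end{corollary}

\begin{proof}
In (i) take $t_n=1/(1-\alpha)$. Then $m_n$ is constant, $\tau_n\asymp n^{-b-e}$ and $\chi_n/\tau_n\asymp n^{e-b}$.

In (ii) take $t_n=(n+a-2)/(a-1)$. Then $t_{n+1}(m_n/m_{n-1}-1)\to2/(a-1)<1$, $\tau_n\asymp n^{-1}(\log n)^{-3/4}$ and $\chi_n/\tau_n\asymp(\log n)^{-1/4}$.

In both cases Assumption \ref{ass:1} holds, (V) holds for small $\theta$, $\sum\tau_n=\infty$ and $\chi_n=o(\tau_n)$. Parts (ii) and (iii) of Lemma \ref{lem:gap} give $\Gamma_n(u^*,p^*)=o(\eps_n)$. So Theorem \ref{th:main}(a) applies.
\end{proof}

\section{Necessity of the conditions}\label{sec:nec}

We say that \eqref{eq:IFBT} \emph{solves} a problem if all its trajectories converge strongly to $u^*$.

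\subsection{The penalty condition}

We couple a given convex penalty with one extra scalar variable, which accumulates the constraint violation. Points of $\R\times\cH$ are written $x=(x',x'')$.

\begin{lemma}\label{lem:test}
Let Assumption \ref{ass:1} and (M) hold, and let $\sum\tau_n=\infty$. Let $\Psi$ be a convex penalty on $\cH$ with $0\in\cC$, and let $p\in\NC_\cC(0)$. On $\R\times\cH$ consider the problem with penalty functions $x\mapsto\Psi_i(x'')$ and
\[
\D=0,\qquad\A x=\big(\ip{p,x''},\,-(1+x')p\big).
\]
It satisfies the standing hypothesis, it has trajectories, and $u^*=0$. If a trajectory converges strongly to $0$, then there is a negligible sequence $(\pi_n)$ such that, for large $n$ and all $z\in\cH$ with $\nm z\le1$,
\begin{equation}\label{eq:test}
h_n\big[(1+x'_{n+1})\ip{p,z}-\beta_n\Psi(z)\big]\le\pi_n+\ip{v''_{n+1}-v''_n,z}.
\end{equation}
\end{lemma}

\begin{proof}
The operator $\A$ is a bounded skew linear map plus a constant. So its sum with any maximally monotone operator is maximally monotone. Also $-\A0=(0,p)$ is normal to $\R\times\cC$ at $0$. This proves the first assertions.

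Let $x_n\to0$. Then $y_n$, $v_n$ and the energy $E_n$ at $u=0$ tend to zero. Put
\[
k_n:=\ip{\B_1y_n,y_n}+\ip{\xi_{n+1},x_{n+1}}.
\]
Both summands are nonnegative. Since $\ip{\A x,x}=-\ip{p,x''}$, equation \eqref{eq:r} gives
\[
\ip{r_n,x_{n+1}}=\lambda_n\big[\beta_nk_n-\beta_n\ip{\B_1y_n,r_n}-\ip{p,x''_{n+1}}+\eps_n\ip{y_n,x_{n+1}}\big].
\]
By cocoercivity, Young's inequality and \eqref{eq:s},
\[
2\lambda_n\beta_n\ip{\B_1y_n,r_n}\le2(1-s)\lambda_n\beta_nk_n+(1-\kappa)\nm{r_n}^2 .
\]
The first components of \eqref{eq:v} and \eqref{eq:r} give $h_n\ip{p,x''_{n+1}}=v_n'-v'_{n+1}-\tau_ny_n'$. Inserting these three facts in \eqref{eq:kin}, we find
\[
2s\,h_n\beta_nk_n\le(E_n+2v_n')-(E_{n+1}+2v'_{n+1})+o(\tau_n).
\]
Summation over $I_n$ shows that $(h_n\beta_nk_n)$ is negligible.

By convexity and $\Psi_i\ge0$, we have $\ip{\nabla\Psi_1(y_n'')+\xi''_{n+1},z}\le\Psi(z)+k_n$. The second components of \eqref{eq:v} and \eqref{eq:r} give
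\[
v_n''-v''_{n+1}=h_n\big[\beta_n(\nabla\Psi_1(y''_n)+\xi''_{n+1})-(1+x'_{n+1})p\big]+\tau_ny_n'' .
\]
Pairing this with $z$ yields \eqref{eq:test} with $\pi_n=h_n\beta_nk_n+\tau_n\nm{y_n}$.
\end{proof}

For a convex penalty $\Psi$ on $\cH$, let $\mathfrak P(\Psi)$ be the class of all problems on $\R\times\cH$ that satisfy the standing hypothesis and have penalty functions $x\mapsto\Psi_i(x''+\bar x)$ for some $\bar x\in\cH$.

\begin{theorem}\label{th:iff1}
Let $\Psi$ be a convex penalty, and let Assumption \ref{ass:1} and (M) hold. Suppose that $\sum\lambda_n\eps_n=\infty$, that $(\lambda_n^2)$ is negligible, and that $\sup_n\eps_n/\eps_{n^+}<\infty$. Then \eqref{eq:IFBT} solves every problem in $\mathfrak P(\Psi)$ if and only if
\[
g_n(u,p)=o(\eps_n)\qquad\text{for all }(u,p)\in\gr\NC_\cC .
\]
\end{theorem}

\begin{proof}
For a problem in $\mathfrak P(\Psi)$, the local gap at $(u^*,p^*)$ equals $g_n(u,p)$ for some $(u,p)\in\gr\NC_\cC$. Sufficiency thus follows from Lemma \ref{lem:gap}(ii) and Theorem \ref{th:main}(a).

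For necessity, fix $(u,p)$ and translate so that $u=0$. The sequence $g_n:=g_n(0,p)$ is nonincreasing. Apply Lemma \ref{lem:test} with $2p$ in place of $p$. Given a large $n$, let $z$ attain the maximum that defines $g_{n^+}$. Then $\ip{p,z}\ge0$, so for $k\in I_n$,
\[
2(1+x'_{k+1})\ip{p,z}-\beta_k\Psi(z)\ge g_{n^+}.
\]
Sum \eqref{eq:test} over $I_n$ and use $\sum_{k\in I_n}h_k\ge1/\eps_n$. This gives
\[
\frac{g_{n^+}}{\eps_n}\le\sum_{k\in I_n}\pi_k+\nm{v_{n^+}}+\nm{v_n}\longrightarrow0 .
\]
Finally, let $n_{j+1}=n_j^+$. For $n_{j+1}\le k<n_{j+2}$ we have $g_k/\eps_k\le(g_{n_{j+1}}/\eps_{n_j})(\eps_{n_j}/\eps_{n_{j+2}})$, and this tends to zero.
\end{proof}

The bound on $\eps_n/\eps_{n^+}$ holds when $\lambda_n$ and $\eps_n$ are powers of $n$ with $\sum\lambda_n\eps_n=\infty$, because then $n^+=O(n)$. It also follows from the slow decay condition in \eqref{eq:old}, by the proof of Corollary \ref{cor:QSP}. Under H\"olderian growth, no such side condition is needed.

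\begin{theorem}\label{th:iff2}
Fix $\mu<\infty$ and $\rho\ge2$, and let Assumption \ref{ass:1} and (M) hold. The following are equivalent.
\begin{itemize}
\item[(i)] \eqref{eq:IFBT} solves every problem that satisfies the standing hypothesis and has a convex penalty with $\Psi\ge c\dist(\cdot,\cC)^\rho$ for some $c>0$.
\item[(ii)] $\sum\lambda_n\eps_n=\infty$, and $(\lambda_n\beta_n^{-1/(\rho-1)})$ is negligible.
\end{itemize}
\end{theorem}

\begin{proof}
Put $z_n:=\beta_n^{-1/(\rho-1)}$. Assume (ii). Then $\chi_n=O(\lambda_n/\beta_n)=O(\lambda_nz_n)$ is negligible. So (i) follows from Lemma \ref{lem:gap}(iii) and Theorem \ref{th:main}(a).

Assume (i), and suppose that $\sum\tau_n<\infty$. Take $\cH=\R$ with all operators zero, so that $u^*=0$. Start from $x_{n_0-1}=x_{n_0}=1$, where $\sum_{n\ge n_0}\tau_n\le\frac12$. We have $y_n\in[x_n,v_n]$, $v_{n+1}=v_n-\tau_ny_n$ and $x_{n+1}\in[x_n,v_{n+1}]$, where the brackets denote segments. By induction all these points lie between $\frac12$ and $1$, which contradicts (i). Hence $\sum\tau_n=\infty$.

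Now apply Lemma \ref{lem:test} with $\cH=\R$, $\Psi_1=0$, $\Psi_2(z)=|z|^\rho/\rho$ and $p=1$. Since $\beta_n\Psi(z_n)=z_n/\rho$, inequality \eqref{eq:test} at $z=z_n$ reads
\[
\big(1-1/\rho+o(1)\big)h_nz_n\le\pi_n+z_n(v''_{n+1}-v''_n).
\]
The sequence $(z_n)$ is nonincreasing. By Abel summation, the sum of the last term over $I_n$ is at most $2z_n\sup_{k\ge n}|v_k''|$, which tends to zero. So $(h_nz_n)$ is negligible.
\end{proof}

\begin{remark}
Let $\lambda_n\asymp n^{-l}$, $\beta_n\asymp n^b$ and $\eps_n\asymp n^{-e}$ satisfy the hypotheses of Theorem \ref{th:iff2}. The exact range of convergence is then
\[
l+e\le1\qquad\text{and}\qquad b>(\rho-1)e .
\]
The hypotheses of \cite{QSP}, with the Attouch--Czarnecki condition checked through the growth bound, require $l>\frac12$, $l+e<1$ and $b>(\rho-1)(1-l)$.
\end{remark}

\subsection{Step size and inertia}

\begin{proposition}\label{prop:sharp}
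Let $\mu<\infty$, $\lambda_n\eps_n\to0$, $\alpha_n\to\alpha\in[0,1)$ and $\lambda_n\beta_n/\mu\to\gamma\in(0,\infty)$. Suppose that $\gamma>2(1-3\alpha)/(1-\alpha)^2$. Then there is a problem in $\R^2$ that has an unbounded trajectory, and in which $\A=\D=0$, the operators $\B_1,\B_2$ are linear and strongly monotone, and $\B_1$ is $\mu$-cocoercive.
\end{proposition}

\begin{proof}
Identify $\R^2$ with $\mathbb C$ and put $\kappa:=1-\gamma/2$. The hypothesis means that $\kappa<\alpha(1+\alpha)/(1-\alpha)^2$. For small $s>0$ let $\B_j$ be multiplication by $z_j/(\gamma\mu)$, where
\[
z_1=\frac{i\gamma s}{2+is},\qquad z_2=i\kappa s+s^3 .
\]
Both numbers have positive real part. Since $\operatorname{Re}(\gamma\mu/z_1)=\mu$, the operator $\B_1$ is $\mu$-cocoercive. The algorithm reads $x_{n+1}=T_ny_n$ with $T_n\to T:=(1-z_1)/(1+z_2)$, and a Taylor expansion gives
\[
\log T=-is-\frac\kappa2s^2+O(s^3).
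\]
The limiting characteristic equation is $\zeta^2=T((1+\alpha)\zeta-\alpha)$. At $s=0$ it has the simple roots $1$ and $\alpha$. For small $s$ its roots are therefore $\zeta_1=\exp\omega$ with $\omega=O(s)$, and $\zeta_2$ with $|\zeta_2|<1$. Taking logarithms in the equation for $\zeta_1$ gives
\[
\log T=(1-\alpha)\omega+\frac{\alpha(1+\alpha)}2\omega^2+O(s^3).
\]
Hence $\omega=-is/(1-\alpha)+O(s^2)$, and
\[
(1-\alpha)\operatorname{Re}\omega=\frac{s^2}2\Big[\frac{\alpha(1+\alpha)}{(1-\alpha)^2}-\kappa\Big]+O(s^3).
\]
Fix $s$ so small that this is positive. Then $|\zeta_2|<1<|\zeta_1|$.

In suitable coordinates $(X_1,X_2)$ on $\mathbb C^2$, the matrices that map $(x_n,x_{n-1})$ to $(x_{n+1},x_n)$ converge to $\operatorname{diag}(\zeta_1,\zeta_2)$. For large $n$ they preserve the cone $|X_2|\le|X_1|$, and on this cone they multiply $|X_1|$ by at least $(1+|\zeta_1|)/2$. A trajectory that starts at such an index from a nonzero point of the cone is unbounded.
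\end{proof}

In this example $u^\delta=0$ and $\mathcal P(\delta)=\{0\}$ for all $\delta\ge0$, so all penalty gaps in Theorem \ref{th:main} vanish. Also $\dom\A=\R^2$. Thus interiority would not enlarge the region in (M).

\section{Conclusion}

The iterates of \eqref{eq:IFBT} converge in norm to the least norm solution whether or not $\dom\A$ has interior points. For convex penalties, the deciding quantity is the size of the penalty gap relative to $\eps_n$. The bound $\frac13$ on the inertia is forced by general monotone data, and it disappears when $\A$ and the penalty operators are subdifferentials.

Our converse results concern classes of problems in regime (M); an individual problem may be solved under weaker conditions. We have not treated the boundary case $\gamma=2(1-3\alpha)/(1-\alpha)^2$, and we do not claim that the conditions in regime (V) are optimal.

\begin{thebibliography}{99}
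\bibitem{ACa} H. Attouch and A. Cabot. Convergence rates of inertial forward-backward algorithms. \emph{SIAM J. Optim.} 28 (2018), 849--874.
\bibitem{ACC} H. Attouch, A. Cabot and M.-O. Czarnecki. Asymptotic behavior of nonautonomous monotone and subgradient evolution equations. \emph{Trans. Amer. Math. Soc.} 370 (2018), 755--790.
\bibitem{AC} H. Attouch and M.-O. Czarnecki. Asymptotic behavior of coupled dynamical systems with multiscale aspects. \emph{J. Differential Equations} 248 (2010), 1315--1344.
\bibitem{Bak} A. B. Bakushinskii. Methods for the solution of monotone variational inequalities that are based on the principle of iterative regularization. \emph{USSR Comput. Math. Math. Phys.} 17(6) (1977), 12--24.
\bibitem{BauCom} H. H. Bauschke and P. L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed. Springer, 2017.
\bibitem{BT} A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.} 2 (2009), 183--202.
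\bibitem{BCCH} R. I. Bo\c t, E. Chenchene, E. R. Csetnek and D. A. Hulett. Fast diagonal methods for hierarchical variational inequalities. arXiv:2612.45819.
\bibitem{BC14} R. I. Bo\c t and E. R. Csetnek. Forward-backward and Tseng's type penalty schemes for monotone inclusion problems. \emph{Set-Valued Var. Anal.} 22 (2014), 313--331.
\bibitem{Cabot} A. Cabot. Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization. \emph{SIAM J. Optim.} 15 (2005), 555--572.
\bibitem{CPS} R. Cominetti, J. Peypouquet and S. Sorin. Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization. \emph{J. Differential Equations} 245 (2008), 3753--3763.
\bibitem{LP} D. A. Lorenz and T. Pock. An inertial forward-backward algorithm for monotone inclusions. \emph{J. Math. Imaging Vision} 51 (2015), 311--325.
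\bibitem{PQS} J. Peypouquet, S. Qu and M. Staudigl. Asymptotic behavior of penalty dynamics for constrained variational inequalities. \emph{Appl. Math. Optim.} 93 (2026), article 36. Cited in the version arXiv:2503.03902.
\bibitem{QSP} S. Qu, M. Staudigl and J. Peypouquet. Inertial forward-backward algorithm with exterior penalization and Tikhonov regularization. arXiv:2607.09495.
\bibitem{Shehu} Y. Shehu. Strong hierarchical selection for inertial forward--backward at the critical Tikhonov exponent. arXiv:2611.40145.
\end{thebibliography}

\end{document}
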